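\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{One Dark Pixel Replaces Oversampling in Phase Retrieval\\ with Random Phase Illumination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the spurious solutions of phasing with random phase illumination (RPI) at the oversampling ratio $\sigma=1$. Fix a real-valued image with at least three nonzero pixels whose support does not lie in a coset of a proper subgroup of the periodic grid. It is proved that, with probability one, a single unoversampled diffraction pattern has spurious real solutions, but that none of them vanishes at any pixel. Thus one dark pixel, at an unknown location, makes the solution unique. One pixel of known nonzero magnitude does the same. The same results hold for complex-valued images with two RPIs. In particular, any zero padding at all gives uniqueness, in every dimension and on every grid, where the existing theorems require $\sigma\approx 2^d$. Nonnegativity alone does not give almost sure uniqueness at $\sigma=1$.
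\end{abstract}

\section{Introduction}

In Fourier phase retrieval an image has to be found from the magnitudes of its Fourier coefficients. The lost phases are usually paid for by oversampling, and the cost is measured by the ratio $\sigma$ of the number of data to the number of unknown pixels \cite{MSC}. The classical uniqueness theory \cite{Hayes} recovers the full autocorrelation and then factors its $z$-transform. This takes $\sigma\approx2^d$ in dimension $d\ge2$.

Fannjiang \cite{F} showed that at this sampling rate random phase illumination (RPI) gives uniqueness up to a global phase for each given image whose support does not lie on a line. One illumination suffices for real-valued images and two for complex-valued ones. Fannjiang and Liao \cite{FL} then found numerically that far fewer data are needed. With one RPI they recovered nonnegative images at $\sigma=1$, where there are only as many equations as unknowns.

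Both test images of \cite{FL} have a dark border, which was put there to make the test harder. This suggests a question. \emph{At $\sigma=1$, what distinguishes the true image from the other solutions: that it is nonnegative, or that it is dark somewhere?} We show that darkness does, and that one dark pixel is enough.

Let the pixels be indexed by $G=\ZZ_{M_1}\times\cdots\times\ZZ_{M_d}$, $d\ge1$, and put $N=|G|$. The frequencies of the unoversampled discrete Fourier transform are the $N$ characters $\chi\in\widehat G$, and we write
\[
\widehat u(\chi)=\sum_{n\in G}u(n)\chi(n),\qquad u^\vee(\chi)=\sum_{n\in G}u(n)\chi(-n).
\]
An RPI is a known array $\lambda$ of independent, continuous (that is, atomless) random variables $\lambda(n)$ on the unit circle. The image $f$ is fixed, and its diffraction pattern is $|\widehat{\lambda f}|$. There are two settings.
\begin{itemize}
\item[(R)] The image is real-valued and one RPI $\lambda$ is used. A \emph{solution} is a real array with the same pattern as $f$. It is \emph{spurious} if it is not $\pm f$.
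\item[(C)] The image is complex-valued and two independent RPIs $\lambda_1,\lambda_2$ are used. A solution is a complex array with the same two patterns. It is spurious if it is not of the form $e^{i\theta}f$.
\end{itemize}
The data give only the periodized autocorrelation, so factorization is not available.

The uniqueness theorems we know for one or two masks use the full autocorrelation. This includes those of \cite{F}, on which the algorithmic analysis in \cite{CFL} rests, and the two-mask theorems for almost every signal surveyed in \cite{JEH,BBE}. Information on single pixels has been used in that regime too. Fannjiang \cite[Theorem 3]{F} removes shifts and twin images by a constraint at two pixels, and Beinert and Plonka \cite{BP} use a known magnitude to resolve the ambiguities of almost every one-dimensional signal. For unoversampled patterns, convex programming succeeds with $O(\log^4N)$ masks \cite{CLS}, recently improved to $O(\log N)$ \cite{HL}. These last results provide an algorithm, which ours do not.

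For unstructured measurement vectors the minimal counts are known. To determine almost every signal of length $\ell$, generic families of $\ell+1$ real or $2\ell$ complex vectors suffice \cite{BCE,HRWX}, and smaller families do not \cite{FMNW,Xu}. The sufficiency proofs vary each measurement vector freely. Here all the vectors of a pattern share $N$ random phases, and the image is not assumed to be generic.

Section \ref{sec2} states the results. Section \ref{sec3} gives the method, which is to continue a solution analytically in the mask value at one pixel and apply Liouville's theorem. Section \ref{sec4} proves that the results are sharp, and Section \ref{sec5} concludes. The two remaining proofs are in the appendices.

Throughout, $S=\supp f$ and $\|f\|$ is the Euclidean norm. We say that $S$ \emph{spans} $G$ if the differences of its elements generate $G$. This holds, for example, if $S$ contains a pixel and one neighbor of it along each axis.

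\section{Uniqueness}\label{sec2}

\begin{theorem}\label{thmR}
Let $f$ be real-valued with $|S|\ge3$, and let $E\subset[0,\infty)$ be a fixed countable set. If $0\in E$, assume that $S$ spans $G$. Then in setting {\rm(R)}, with probability one, every spurious solution $h$ satisfies
\[
|h(n)|\notin E\qquad\text{for all }n\in G.
\]
\end{theorem}

\begin{theorem}\label{thmC}
Let $f$ be complex-valued, and let $S$ and $E$ be as in Theorem \ref{thmR}. Then the same conclusion holds in setting {\rm(C)}.
\end{theorem}

With $E=\{0\}$, an image that has a dark pixel is, up to a global phase, the only solution that has one. The location of the pixel need not be known. Other choices of $E$ cover an image with one saturated pixel, an image with quantized gray levels, or a pure phase object.

Oversampling is the same as padding the image with zeros, so it supplies dark pixels.

\begin{corollary}\label{cor}
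Pad an $N_1\times\cdots\times N_d$ image with zeros to the grid $G$, where $M_j\ge N_j$ for all $j$ and $M_j>N_j$ for at least one $j$. If $|S|\ge3$ and $S$ spans $G$, then in either setting the image is almost surely determined, up to a global phase, among all images of its size.
\end{corollary}

For an $L\times L$ image one extra row is enough, so $\sigma=1+1/L$ replaces $\sigma\approx4$. A real signal of length $\ell\ge3$ in one dimension, with spanning support of size at least three, is determined by $\ell+1$ magnitudes. This equals the minimal count for unstructured real vectors.

\begin{remark}
The experiments of \cite{FL} on unconstrained complex images use one RPI, one uniform illumination and an image with random phases. If all these phases are independent and uniform, this is setting (C) for the image $|f|$, because the phases of the image can be absorbed into the two masks. So Theorem \ref{thmC} applies to it.
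\end{remark}

The next theorem shows that neither the information on one pixel nor the spanning condition can be dropped, and that positivity is no substitute.

\begin{theorem}\label{thmN}
\begin{itemize}
\item[\rm(a)] If $|S|\ge3$, then in either setting there is almost surely a spurious solution.
\item[\rm(b)] If $|S|\ge3$ and $S$ does not span $G$, then there is almost surely a spurious solution with a dark pixel.
\item[\rm(c)] Suppose that some $M_j\ge3$ and that the $\lambda(n)$ are uniform on the circle. For every strictly positive $f$ outside a proper algebraic subset of $\RR^G$, setting {\rm(R)} has a strictly positive spurious solution with positive probability.
\end{itemize}
\end{theorem}

The condition $|S|\ge3$ is needed in Theorems \ref{thmR} and \ref{thmC} as well. A single pixel can be translated, and two pixel values $(a,b)$ can be replaced by $(\bar b,\bar a)$.

\section{Varying One Pixel of the Mask}\label{sec3}

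Let the mask value $t$ at a pixel $p$ leave the unit circle. A solution becomes an algebraic function of $t$. As $t\to0$ or $\infty$ the pixel $p$ acts like the reference point of a Fourier hologram, and the products of the value at $p$ with the other pixel values stay bounded. If there is no pole at any other $t$, these products are constant, and this forces the solution to be $f$. A spurious solution must therefore have a pole at a finite nonzero $t$, for every $p$ in its support. Such poles turn out to be incompatible with a dark pixel.

\subsection{Algebraic solutions}

In setting (R) put $\lambda_2=\lambda$ and $\lambda_1=1/\lambda$. For real $h$ we have $|\widehat{\lambda_1h}(\chi)|=|\widehat{\lambda_2h}(\bar\chi)|$. Hence in both settings a solution $h$ and its conjugate $g=\bar h$ satisfy
\begin{equation}\label{main}
\widehat{\lambda_jh}(\chi)\,(g/\lambda_j)^\vee(\chi)=I_j(\chi):=\sum_{r,r'\in S}f(r)\overline{f(r')}\,\frac{\lambda_j(r)}{\lambda_j(r')}\,\chi(r-r')
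\end{equation}
for $j=1,2$ and all $\chi$. As is standard \cite{CLS,KE}, we regard these as algebraic equations that are linear in the matrix $X(n,m)=h(n)g(m)$. Put $X_f(n,m)=f(n)\overline{f(m)}$. A solution is spurious exactly when $X\ne X_f$. Averaging \eqref{main} over $\chi$ gives
\begin{equation}\label{trace}
\tr X=\|f\|^2.
\end{equation}

Now treat the $N$ or $2N$ mask values as indeterminates, and let $\Omega$ be the algebraic closure of the field they generate over $\CC$. An \emph{algebraic solution} is a pair $h,g\in\Omega^G$ that satisfies \eqref{main} and has a common support $R=\supp h=\supp g$. In setting (R) we also require $h$ and $g$ to be proportional. By \eqref{trace}, $R$ is not empty.

\begin{lemma}\label{generic}
Fix $z\in G$ and $\eta\ge0$. Suppose that every algebraic solution with $X(z,z)=\eta$ has $X=X_f$. Then almost surely no spurious solution has $|h(z)|^2=\eta$.
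\end{lemma}

\begin{proof}
Consider the statement that there is a pair $(h,g)$ as above with $X(z,z)=\eta$ and $X\ne X_f$. By quantifier elimination \cite[\S3.2]{Marker}, it is equivalent to a fixed Boolean combination of polynomial equations in the nonzero mask values, over every algebraically closed field containing $\CC$. It is false at the indeterminates. So it is false at every complex mask at which none of the finitely many nonzero polynomials involved vanishes. A nonzero polynomial in independent atomless variables is almost surely nonzero.
\end{proof}

\subsection{Places and leading parts}

Fix an algebraic solution and a pixel $p\in R$. Put
\[
t=\lambda_2(p),\qquad c=\lambda_1(p)\lambda_2(p),\qquad \mu=\lambda_2/\lambda_1 .
\]
Thus $\lambda_1(p)=c/t$. In setting (R), $c=1$ and $\mu=\lambda^2$. Let $k\subset\Omega$ be the algebraic closure of the field generated over $\CC$ by $c$ and the $\lambda_j(n)$, $n\ne p$. The $\mu(n)$, $n\ne p$, are algebraically independent over $\CC$, and $K=k(t,h,g)$ is a function field in one variable over $k$.

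We use two standard facts \cite[Chapter 1]{St}. First, each place $v$ of $K$ gives a non-archimedean absolute value $|\cdot|_v$, trivial on $k$, and a reduction homomorphism from $\{a:|a|_v\le1\}$ onto $k$. Second, an element with no pole, meaning $|a|_v\le1$ for every $v$, lies in $k$ (Liouville's theorem). We call $v$ \emph{finite} if $|t|_v=1$.

For $0\neq u\in K^G$ let $\|u\|_v=\max_n|u(n)|_v$. The \emph{leading part} $u^\circ\in k^G\setminus\{0\}$ is the reduction of $u/a$, where $|a|_v=\|u\|_v$. It is defined up to a scalar. Put
\[
A_j=\supp\widehat{(\lambda_jh)^\circ},\qquad B_j=\supp\big((g/\lambda_j)^\circ\big)^\vee .
\]
Suppose that, for a given $j$,
\begin{equation}\label{null}
\max_\chi|I_j(\chi)|_v<\|\lambda_jh\|_v\,\|g/\lambda_j\|_v .
\end{equation}
Normalizing and reducing \eqref{main} shows that the nonempty sets $A_j$ and $B_j$ are disjoint. Neither is all of $\widehat G$, so neither leading part is supported at $p$ alone. Writing $h',g'$ for the restrictions to $G\setminus\{p\}$, we see that \eqref{null} implies
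\begin{equation}\label{off}
\|\lambda_jh\|_v=\|h'\|_v,\qquad\|g/\lambda_j\|_v=\|g'\|_v .
\end{equation}

For $T\subset\widehat G$ let $\kappa_T(n)=N^{-1}\sum_{\chi\in T}\chi(-n)$, so that $\widehat{\kappa_T}$ is the indicator of $T$. The next lemma combines a count of transcendence degrees with the trace computation behind the Donoho--Stark uncertainty principle \cite{DS}.

\begin{lemma}\label{count}
Let $u_1,u_2\in k^G$ be nonzero, with $u_2(n)=\mu(n)u_1(n)$ for $n\ne p$, and let $T_j=\supp\widehat{u_j}$. Then $|T_1|+|T_2|\ge N$. If equality holds, then $\supp u_1=\supp u_2=p+H$, where $H$ is the subgroup generated by the supports of $\kappa_{T_1}$ and $\kappa_{T_2}$. The same holds with $T_j=\supp u_j^\vee$.
\end{lemma}

\begin{proof}
Let $C_j=\supp u_j$ and $C=C_1\cup\{p\}=C_2\cup\{p\}$. On $\CC^G$ let $P_j$ be multiplication by the indicator of $C_j$, and let $Q_j$ be convolution with $\kappa_{T_j}$. Both are orthogonal projections. Let $V_j$ be the intersection of their ranges. The eigenvalues of $P_jQ_jP_j$ lie in $[0,1]$, and $V_j$ is the eigenspace for $1$. Hence
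\[
\dim V_j\le\tr(P_jQ_jP_j)=|C_j||T_j|/N.
\]
Equality holds only if $P_jQ_jP_j$ is a projection, that is, only if $P_j$ and $Q_j$ commute.

Expand $u_j\in V_j\otimes k$ in a basis of $V_j$. The $|C|-1$ algebraically independent elements $\mu(n)=u_2(n)/u_1(n)$, $n\in C\setminus\{p\}$, are rational functions of the ratios of the $\dim V_1+\dim V_2$ coefficients. Therefore
\[
|C|\le\dim V_1+\dim V_2\le\frac{|C_1||T_1|+|C_2||T_2|}{N}\le|C|\,\frac{|T_1|+|T_2|}{N},
\]
which proves the inequality.

In case of equality, $C_1=C_2=C$, so both arrays are nonzero at $p$. Also $P_j$ commutes with $Q_j$, so $C+H=C$. Suppose that $C$ contains an $H$-coset other than $p+H$. Restriction to this coset commutes with $Q_j$. The restricted arrays thus satisfy the hypotheses and have spectra inside $T_1,T_2$. They are again an equality case, yet they vanish at $p$, a contradiction. The last assertion follows by replacing $\chi$ with $\bar\chi$.
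\end{proof}

\begin{lemma}\label{coset}
If \eqref{null} holds for both $j=1$ and $j=2$, then $B_j=\widehat G\setminus A_j$ and $|B_1|+|B_2|=N$. Moreover, the four arrays $(\lambda_jh)^\circ$ and $(g/\lambda_j)^\circ$ all have support $p+H$, where $H$ is generated by the supports of $\kappa_{B_1}$ and $\kappa_{B_2}$.
\end{lemma}

\begin{proof}
By \eqref{off} we may normalize $\lambda_1h$ and $\lambda_2h$ by the same scalar, and likewise $g/\lambda_2$ and $g/\lambda_1$. Lemma \ref{count} then gives $|A_1|+|A_2|\ge N$ and $|B_1|+|B_2|\ge N$. Since $A_j\cap B_j=\emptyset$, both are equalities and $B_j$ is the complement of $A_j$. The two subgroups given by Lemma \ref{count} agree because $\kappa_{A_j}=\delta_0-\kappa_{B_j}$.
\end{proof}

\subsection{Poles of spurious solutions}

\begin{proposition}\label{liouville}
Let $|S|\ge3$ and $p\in R$. If no entry of $X$ has a pole at a finite place, then $X=X_f$.
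\end{proposition}

\begin{proof}
We first show that, at every place with $|t|_v\ne1$,
\begin{equation}\label{holo}
|h(p)|_v\|g'\|_v\le1,\qquad|g(p)|_v\|h'\|_v\le1 .
\end{equation}
The only property of the data used here is $|I_j|_v\le\max(|t|_v,|t|_v^{-1})$. The argument is therefore symmetric under exchanging $\lambda_1$ with $\lambda_2$, and under exchanging $(h,\lambda_j,\chi)$ with $(g,1/\lambda_j,\bar\chi)$. So it suffices to rule out the case $|t|_v>1$, $|h(p)|_v\|g'\|_v>1$.

In that case $\|\lambda_2h\|_v\|g/\lambda_2\|_v\ge|t|_v|h(p)|_v\|g'\|_v>|t|_v$, so \eqref{null} holds for $j=2$. By \eqref{off}, $|t\,h(p)|_v\le\|h'\|_v$ and $\|h'\|_v\|g'\|_v>|t|_v$. Hence \eqref{null} holds for $j=1$ too, and Lemma \ref{coset} gives $(\lambda_1h)^\circ(p)\ne0$. But $|\lambda_1(p)h(p)|_v\le|t|_v^{-2}\|h'\|_v<\|h'\|_v$. This contradiction proves \eqref{holo}.

For $n\ne p$, the entries $X(p,n)$ and $X(n,p)$ now have no poles, so they lie in $k$. Multiplying \eqref{trace} by $X(p,p)$ gives
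\[
X(p,p)^2-\|f\|^2X(p,p)+\sum_{n\ne p}X(p,n)X(n,p)=0,
\]
so $X(p,p)\in k$. It is nonzero since $p\in R$. Thus every entry $X(n,m)=X(n,p)X(p,m)/X(p,p)$ lies in $k$.

Equation \eqref{main} for $j=2$ is now an identity of Laurent polynomials in $t$ over $k$. The coefficients of $t^{\pm1}$ show, by Fourier inversion, that $X(p,n)=X_f(p,n)$ and $X(n,p)=X_f(n,p)$ for $n\ne p$. Hence $X(n,m)=\gamma X_f(n,m)$ for $n,m\ne p$, where $\gamma=|f(p)|^2/X(p,p)$. The constant term reads
\[
X(p,p)-|f(p)|^2=(1-\gamma)\sum_{r,r'\in S\setminus\{p\}}f(r)\overline{f(r')}\,\frac{\lambda_2(r)}{\lambda_2(r')}\,\chi(r-r').
\]
Take distinct $q,q'\in S\setminus\{p\}$. The coefficient of $\chi(q-q')$ in the sum is a nonzero Laurent polynomial in the mask values, so the sum depends on $\chi$. The left side does not. Therefore $\gamma=1$ and $X=X_f$.
\end{proof}

A pole at a finite place has the following consequences.

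\begin{proposition}\label{pole}
Let $p\in R$, and suppose that some entry of $X$ has a pole at a finite place $v$.
\begin{itemize}
\item[\rm(a)] For every $z\in G$ we have $|X(z,z)|_v\ne1$.
\item[\rm(b)] If $q,q'\in S$ and $p+q-q'\notin R$, then
\begin{equation}\label{exc}
p\ne q',\qquad 2p=2q',\qquad 2q\ne2q' .
\end{equation}
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{appA}. Part (a) excludes a pixel of prescribed nonzero magnitude. If $N$ is odd, \eqref{exc} is impossible. Part (b) and Proposition \ref{liouville} then make the support of a spurious algebraic solution invariant under the differences of $S$, which excludes a dark pixel. Appendix \ref{appB} completes the argument for all $N$.

\section{Nonuniqueness}\label{sec4}

In this section we prove Theorem \ref{thmN}. Let $\mathcal P$ be the set of matrices $h\bar h^{\,T}$ with $\|h\|=\|f\|$, where $h$ is real in setting (R) and complex in setting (C). It is a compact manifold without boundary, of dimension $N-1$ or $2N-2$. By Parseval's identity the squared patterns define a smooth map $\Psi$ from $\mathcal P$ to a real affine space of the same dimension.

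\begin{lemma}\label{regular}
If $|S|\ge3$, then almost surely $X_f$ is a regular point of $\Psi$.
\end{lemma}

\begin{proof}
Choose $p\in S$ with $|f(p)|$ smallest, so that $\sum_{n\ne p}|f(n)|^2>|f(p)|^2$. Let $\mathcal T$ be the space of complex matrices $Z$ with $\tr Z=0$ and
\[
|f(p)|^2Z(n,m)+X_f(n,m)Z(p,p)=Z(n,p)X_f(p,m)+X_f(n,p)Z(p,m)\quad\text{for all }n,m.
\]
It contains the tangent space of $\mathcal P$ at $X_f$. A tangent vector killed by $d\Psi$ is killed by the autocorrelation map
\[
\mathcal AZ=\Big(\sum_nZ(n+m,n)\frac{\lambda_j(n+m)}{\lambda_j(n)}\Big)_{m\ne0,\ j=1,2}.
\]

Take $\lambda_2(p)=t$, $\lambda_1(p)=1/t$, and all other mask values equal to $1$. As $t\to\infty$, $t^{-1}\mathcal AZ$ tends to the list of entries $Z(p,n),Z(n,p)$ with $n\ne p$. If these vanish and $Z\in\mathcal T$, then $Z(n,m)=-X_f(n,m)Z(p,p)/|f(p)|^2$ for $n,m\ne p$. The trace condition and the choice of $p$ then give $Z=0$. So $\mathcal A$ is injective on $\mathcal T$ for large $t$. Some maximal minor of $\mathcal A|_{\mathcal T}$ is therefore a nonzero Laurent polynomial in the mask values, and it is almost surely nonzero.
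\end{proof}

\begin{proof}[Proof of Theorem \ref{thmN}]
(a) All regular values of $\Psi$ have the same number of preimages modulo two \cite[\S4]{Milnor}. This number is even, because $\Psi$ has compact image and so is not onto. If $X_f$ were the only preimage of $\Psi(X_f)$, then by Lemma \ref{regular} this would be a regular value with one preimage.

(b) The set $S$ lies in a coset of a proper subgroup $H$. The pattern of an array supported in this coset depends only on $\chi|_H$. Apply (a) to the group $H$ and extend the spurious solution by zero.

(c) Choose $p$ with $2p\ne0$. Let $\lambda^*(\pm p)=e^{\pm i}$, and let $\lambda^*=1$ elsewhere. Since $\lambda^*(-n)=\overline{\lambda^*(n)}$, the twin image $f^-(n)=f(-n)$ has the same pattern as $f$ under $\lambda^*$.

Let $\Delta(h)$ be the Jacobian determinant of $h\mapsto|\widehat{\lambda^*h}|^2$ on $\RR^G$. A real vector $u$ in the kernel of the Jacobian at $h=\delta_p$ satisfies $u(p)=0$ and
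\[
\zeta_m\,u(p+m)+u(p-m)=0,\qquad\zeta_m=\frac{\lambda^*(p+m)\lambda^*(p-m)}{\lambda^*(p)^2},\qquad m\ne0.
\]
Here $\zeta_m\in\{e^{-2i},e^{-3i},e^{-4i}\}$ is not real, so $u=0$. Thus $\Delta$ is a nonzero polynomial.

Let $f>0$ satisfy $\Delta(f^-)\ne0$ and $f(p)\ne f(-p)$. By the implicit function theorem, every mask near $\lambda^*$ has a solution near $f^-$. This solution is strictly positive and differs from $\pm f$.
\end{proof}

\section{Conclusion}\label{sec5}

At $\sigma=1$, phasing with RPI almost surely has spurious solutions, and they can be positive. For an image with spanning support they are never dark at any pixel, and none of their pixels has a magnitude prescribed in advance. For uniqueness, the whole benefit of oversampling is thus obtained from a single pixel. This lowers the oversampling ratio in the theorems of \cite{F} from about $2^d$ to $1$ for such images. It also shows that each dark-bordered test image of \cite{FL} is, up to sign, the only solution with a dark pixel.

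The results concern exact data, and the exceptional null set of masks depends on the image. They give no bound on noise amplification and no convergence guarantee for an algorithm. The probability in Theorem \ref{thmN}(c) has not been estimated. The proof varies the mask at a single pixel, so it does not cover the low resolution illumination also tested in \cite{FL}.

\vspace{1cm}
\centerline{\Large\bf Appendices}
\appendix

\section{Proof of Proposition \ref{pole}}\label{appA}

\paragraph{Step 1. The pole lives on a coset.}
Replacing $(h,g)$ by $(h/a,ag)$ does not change $X$, so we may assume $\|h\|_v=1$. Choose $\tau\in K$ with $|\tau|_v=\|g\|_v>1$, and let $h^\circ,g^\circ$ be the reductions of $h$ and $g/\tau$. In identities over $k$ we write $\lambda_j(p)$, $\mu(p)$ and $I_j$ for their reductions.

All mask values have absolute value $1$ at $v$, so \eqref{null} holds for both $j$. By Lemma \ref{coset},
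\[
\supp h^\circ=\supp g^\circ=C:=p+H\subset R .
\]
Since $\kappa_{B_j}$ is supported in $H$, membership of $\chi$ in $B_j$ depends only on $\psi=\chi|_H$. From now on we regard $B_1,B_2$ as subsets of $\widehat H$. They are nonempty and $|B_1|+|B_2|=|H|$, so $|H|\ge2$. In setting (R), $g^\circ/\lambda_1$ is proportional to $\lambda_2h^\circ$, and therefore
\begin{equation}\label{conj}
B_1=\{\bar\psi:\psi\in\widehat H\setminus B_2\}.
\end{equation}

\paragraph{Step 2. Independent coordinates.}
For a vector $y=(y_{j,\psi})$ indexed by $j\in\{1,2\}$ and $\psi\in B_j$, define the linear forms
\[
L^j_n(y)=\sum_{\psi\in B_j}y_{j,\psi}\,\psi(n),\qquad n\in H .
\]
The forms $L^1_n$ and $L^2_m$ involve disjoint sets of variables. Write $(g^\circ/\lambda_j)^\vee(\chi)=\chi(-p)\beta_{j,\psi}$ for $\psi=\chi|_H\in B_j$. The vector $\beta$ has $|H|$ coordinates, all nonzero. Fourier inversion gives $(g^\circ/\lambda_j)(p+n)=L_n^j(\beta)/|H|$. So these values are nonzero, and
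\begin{equation}\label{muC}
\mu(p+n)=L^1_n(\beta)/L^2_n(\beta),\qquad n\in H .
\end{equation}

Fix $z\notin C$ and put $x=z-p\notin H$. Exchanging the mask values at $p+n$ and $z+n$, for all $n\in H\setminus\{0\}$, extends to an automorphism of $k$ over $\CC$. Let $w$ be the image of $\beta$. Its coordinates are nonzero, and
\begin{equation}\label{muD}
\mu(z+n)=L^1_n(w)/L^2_n(w),\qquad n\in H\setminus\{0\}.
\end{equation}

Let $G_0$ be the set of pixels not covered by \eqref{muC} or \eqref{muD}. It contains $z$ and has $N-2|H|+1$ elements. Let $F\subset k$ be generated over $\CC$ by the $|H|-1$ ratios of the coordinates of $\beta$ to the first one, the corresponding $|H|-1$ ratios for $w$, and the $\mu(n)$ with $n\in G_0$. These are $N-1$ generators. The field $F$ contains every $\mu(n)$, and $N-1$ of those are algebraically independent. Hence the generators are algebraically independent, and $F$ is the function field of
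\[
\PP^{|H|-1}\times\PP^{|H|-1}\times\CC^{G_0}.
\]

In setting (C), adjoining the $N$ elements $\lambda_1(n)$ to $F$ gives a field containing the $2N-1$ independent elements $c$ and $\lambda_j(n)$, $n\ne p$. So in that setting the $\lambda_1(n)$ are algebraically independent over $F$.

\paragraph{Step 3. The value at $z$.}
Let $\psi=\chi|_H\in B_j$. By \eqref{main}, $\tau\,\widehat{\lambda_jh}(\chi)$ has no pole at $v$ and reduces to $\chi(p)I_j(\chi)/\beta_{j,\psi}$. Multiply by $\chi(-z)$ and average over the characters $\chi$ that restrict to $\psi$. It follows that
\[
\tau\sum_{n\in H}(\lambda_jh)(z+n)\,\psi(n)
\quad\text{reduces to}\quad
\frac1{\beta_{j,\psi}}\sum_{(r,r')\in\Pi}f(r)\overline{f(r')}\,\frac{\lambda_j(r)}{\lambda_j(r')}\,\psi(r-r'-x),
\]
where $\Pi=\{(r,r')\in S\times S:r-r'\in x+H\}$. The two members of a pair in $\Pi$ lie in different $H$-cosets.

Now multiply by $w_{j,\psi}$, sum over $\psi\in B_j$, and subtract the result for $j=2$ from that for $j=1$. On the left the coefficient of $\tau h(z+n)$ is
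\[
a_n=L^1_n(w)\lambda_1(z+n)-L^2_n(w)\lambda_2(z+n)\in k .
\]
By \eqref{muD}, $a_n=0$ for $n\ne0$. Also $a_0\ne0$, because $\mu(z)$ is algebraically independent of the ratios of $w$. With $y_{j,\psi}=w_{j,\psi}/\beta_{j,\psi}$, we conclude that $a_0\tau h(z)$ has no pole at $v$ and reduces to
\begin{equation}\label{key}
\Sigma=\sum_{(r,r')\in\Pi}f(r)\overline{f(r')}\left[\frac{\lambda_1(r)}{\lambda_1(r')}L^1_{r-r'-x}(y)-\frac{\lambda_2(r)}{\lambda_2(r')}L^2_{r-r'-x}(y)\right].
\end{equation}

This proves part (a). For $z\notin C$ we have $|h(z)|_v\le|\tau|_v^{-1}$ and $|g(z)|_v<|\tau|_v$, so $|X(z,z)|_v<1$. For $z\in C$ we have $|X(z,z)|_v=|\tau|_v>1$.

For part (b) take $z=p+q-q'\notin R$. Then $z\notin C$, $x=q-q'$, $(q,q')\in\Pi$ and $\Sigma=0$. This equation is homogeneous in $y$, so we rescale $y$ to have first coordinate $1$. Its coordinates then lie in $F$. In setting (C) the monomials $\lambda_1(r)/\lambda_1(r')$, $r\neq r'$, are linearly independent over $F$, and $\Sigma=0$ splits into
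\begin{equation}\label{split}
\mu(r')L^1_{r-r'-x}(y)=\mu(r)L^2_{r-r'-x}(y)\qquad\text{for every }(r,r')\in\Pi .
\end{equation}

\paragraph{Step 4. The case $|H|\ge3$ is impossible.}
Choose $j$ with $|B_j|\ge2$. In setting (R) choose it so that $B_j$ lies in no coset of a proper subgroup of $\widehat H$. To see that this is possible, suppose that both $B_1$ and $B_2$ lie in such cosets. Their sizes add up to $|H|$, so $B_2$ is a coset of a subgroup of index two. Thus $B_2=\{\psi:\psi(s)=\pm1\}$ for one choice of sign and some $s\in H$ of order two. By \eqref{conj}, $B_1$ is the other coset. Both kernels $\kappa_{B_j}$ are then supported in $\{0,s\}$, so $|H|=2$, a contradiction.

To each pixel $n$ attach the valuation $\ord_n$ on $F$ given by the order of vanishing along the hyperplane
\[
L^j_m(\beta)=0\ \text{ if }n=p+m,\qquad L^j_m(w)=0\ \text{ if }n=z+m\neq z,\qquad\mu(n)=0\ \text{ if }n\in G_0,
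\]
where $m\in H$. These valuations have three properties.
\begin{itemize}
\item[(i)] $\ord_n\mu(n)=\pm1$, and $\ord_n\mu(n')=0$ when $n'\notin n+H$. This follows from \eqref{muC} and \eqref{muD}.
\item[(ii)] In setting (R), $\ord_n\mu(n')=0$ for all $n'\ne n$. Indeed, if $L^j_m$ and $L^j_{m'}$ are proportional, then $\psi(m-m')$ is constant on $B_j$. By the choice of $j$ this forces $m=m'$.
\item[(iii)] Every nonzero linear form in $y$ with complex coefficients has order $0$. Indeed, since $|B_j|\ge2$, no coordinate of $\beta$ or $w$ vanishes identically on the hyperplane, and at least one of these two vectors is unconstrained there.
\end{itemize}

In setting (C), \eqref{split} gives $\mu(q')L^1_0(y)=\mu(q)L^2_0(y)$. By (i) and (iii), $\ord_q$ is $0$ on the left and $\pm1$ on the right, a contradiction.

In setting (R), (i) and (ii) show that no nonempty product of distinct $\mu(n)=\lambda(n)^2$ is a square in $F$. By Kummer theory the $2^N$ products $\prod_{n\in J}\lambda(n)$, $J\subset G$, are linearly independent over $F$. Write $\lambda(r)/\lambda(r')=\lambda(r)\lambda(r')/\mu(r')$ and take the coefficient of $\lambda(q)\lambda(q')$ in \eqref{key}. Only $(q,q')$ and possibly $(q',q)$ contribute, and we obtain
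\[
\mu(q')\big(L^1_0-L^2_{-2x}\big)(y)=\mu(q)\big(L^2_0-L^1_{-2x}\big)(y),
\]
where the terms with index $-2x$ are omitted if $2x\notin H$. Both linear forms are nonzero, so $\ord_q$ gives the same contradiction.

\paragraph{Step 5. The case $H=\{0,s\}$.}
Each $B_j$ is now a single character, and $L^j_n(y)=\pm y_j$. Equations \eqref{muC} and \eqref{muD} give
\[
\mu(p)=\pm\mu(p+s),\qquad y_1/y_2=\mu(z+s)/\mu(p+s).
\]
We claim that
\begin{equation}\label{claim}
r=z+s\qquad\text{for every }(r,r')\in\Pi .
\end{equation}

In setting (C), \eqref{split} becomes $\mu(r)\mu(p+s)=\pm\mu(r')\mu(z+s)$. After substituting for $\mu(p)$, this is an identity of monomials in the independent elements $\mu(n)$, $n\ne p$. Since $z+s\notin C$, it forces $r=z+s$.

In setting (R) the two characters differ by \eqref{conj}. Hence $\mu(p)=-\mu(p+s)$ and $\lambda(p)=\pm i\lambda(p+s)$. The equation $\Sigma=0$ becomes
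\[
\sum_{(r,r')\in\Pi}f(r)f(r')\left[\pm\lambda(z+s)^2\frac{\lambda(r')}{\lambda(r)}\pm\lambda(p+s)^2\frac{\lambda(r)}{\lambda(r')}\right]=0,
\]
with signs that depend on the term. Substituting for $\lambda(p)$ gives an identity of Laurent polynomials in the $\lambda(n)$, $n\ne p$. Put $\tilde p=p+s$, and $\tilde n=n$ for $n\neq p$.

Fix $(r,r')\in\Pi$. Its second term is a nonzero multiple of $\lambda(p+s)^2\lambda(\tilde r)/\lambda(\tilde r')$. At most one other pair has a second term with this monomial, namely the pair obtained by exchanging $p$ and $p+s$. Because $f$ is real, one of these two coefficients is real and the other is imaginary, so they do not cancel. The monomial must therefore occur in the first term of some pair $(e,e')\in\Pi$. This means
\[
\lambda(p+s)^2\lambda(\tilde r)\lambda(\tilde e)=\lambda(z+s)^2\lambda(\tilde r')\lambda(\tilde e'),
\]
so $\tilde r=z+s$ and hence $r=z+s$. This proves \eqref{claim}.

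Applying \eqref{claim} to $(q,q')$ gives $q=z+s$ and $q'=p+s$. Thus $p\ne q'$ and $2p=2q'$. If $2q=2q'$, then $(q',q)\in\Pi$ as well, and \eqref{claim} gives $q'=q$, contrary to $x\notin H$. This proves \eqref{exc}. \qed

\section{Proof of Theorems \ref{thmR} and \ref{thmC}}\label{appB}

It remains to deal with the exceptions \eqref{exc}. Given $R\subset G$, call a triple $(p,q,q')\in R\times S\times S$ an \emph{exit} if $p+q-q'\notin R$.

\begin{lemma}\label{exit}
If $S$ spans $G$ and $\emptyset\ne R\ne G$, then some exit violates \eqref{exc}.
\end{lemma}

\begin{proof}
Suppose that all exits satisfy \eqref{exc}. Since $S$ spans $G$, there is an exit $(p,q,q')$. Put $x=q-q'$.

Let $r\in S$ and $m=p+q-r$. If $m\notin R$, then $(p,q,r)$ is an exit, so $2r=2p=2q'$. If $m\in R$, then $(m,r,q')$ is an exit, so $2m=2q'=2p$ and $2r=2q$. Let $W$ be the subgroup generated by those differences $e$ of elements of $S$ that satisfy $2e=0$. We have shown that $S\subset\{q,q'\}+W$, so $G/W$ is cyclic, generated by $x$. By the last condition in \eqref{exc}, these differences $e$ give no exits. Hence $R+W=R$.

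Since $R$ is finite and $R+x\ne R$, we have $R-x\not\subset R$. So there is also an exit $(p',q',q)$. Put $s=p-q'$ and $s'=p'-q$. Then $2s=2s'=0$, and
\[
q'+s\in R,\qquad q+s\notin R,\qquad q+s'\in R,\qquad q'+s'\notin R .
\]
It follows that $s-s'\notin W$. If $s\in W$, then $q'\in R$ and $q\notin R$, so $(q',q,q')$ is an exit violating the first condition in \eqref{exc}. Thus $s\notin W$, and likewise $s'\notin W$. The cyclic group $G/W$ therefore has two distinct elements of order two, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmR} and \ref{thmC}]
Fix $z\in G$ and $\eta\ge0$ with $\sqrt\eta\in E$. Let $(h,g)$ be an algebraic solution with support $R$ and $X(z,z)=\eta$.

If $\eta>0$, choose any $p\in R$. Then $|X(z,z)|_v=1$ at every place. By Proposition \ref{pole}(a), $X$ has no pole at a finite place.

If $\eta=0$, then $\emptyset\ne R\ne G$ and $S$ spans $G$. Choose $p$ from an exit $(p,q,q')$ given by Lemma \ref{exit}. By Proposition \ref{pole}(b), $X$ again has no pole at a finite place.

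In both cases Proposition \ref{liouville} gives $X=X_f$. By Lemma \ref{generic}, almost surely no spurious solution has $|h(z)|^2=\eta$. There are only countably many pairs $(z,\eta)$, and the theorems follow.
\end{proof}

\end{document}
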